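# The price of certainty in zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the number of queries needed to solve an $n\times m$ zero-sum game depends on the failure probability $\delta=e^{-k}$. For every fixed additive error $\varepsilon\le 1/6$, it is $\widetilde\Theta(\min\{nm,\sqrt{(n+m)k}+k\})$ on a quantum computer and $\widetilde\Theta(\min\{nm,n+m+k\})$ classically. Thus the quantum speed-up in the dimension disappears at $\delta\approx e^{-(n+m)}$, and a quantum algorithm that never errs needs $\Omega(nm)$ queries. Beyond that point a quadratic speed-up survives in the precision: for square games with $n/\varepsilon^2\le k\le\varepsilon^2n^2$, the complexity is $\widetilde\Theta(k/\varepsilon)$ quantumly and $\widetilde\Theta(k/\varepsilon^2)$ classically. Our algorithms replace each Gibbs sample of the Grigoriadis–Khachiyan method by the winner of a knockout tournament. They also give small-error LP-solvers.

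## 1 Introduction

A matrix $A\in[-1,1]^{n\times m}$ describes a game in which Alice picks a row $i$, Bob picks a column $j$, and Bob pays Alice $A_{ij}$. Its *value* is $\max_{x\in\Delta^n}\min_{y\in\Delta^m}x^TAy$, where $\Delta^n$ is the probability simplex. A pair of mixed strategies is an *$\varepsilon$-equilibrium* if
$$\operatorname{gap}(x,y):=\max_i(Ay)_i-\min_j(A^Tx)_j\le\varepsilon .$$
Both strategies are then *$\varepsilon$-optimal*, meaning that each guarantees the value up to $\varepsilon$.

Grigoriadis and Khachiyan [GK95] proved two contrasting results. A randomized algorithm finds an $\varepsilon$-equilibrium with $\widetilde O((n+m)/\varepsilon^2)$ queries to $A$, whereas a deterministic one must read a constant fraction of the matrix (see also [FS13]). Van Apeldoorn and Gilyén [vAG19] gave a quantum version of the randomized algorithm with complexity $\widetilde O(\sqrt{n+m}/\varepsilon^3)$, and Li, Chakrabarti and Wu [LCW19] also obtained a square-root dependence on the dimension. The power of $1/\varepsilon$ was lowered to $2.5$ in [BGJ+23, GJLW23]. The dependence on the precision is studied further in [Hei26, Sen26].

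In [vAG19] the failure probability $\delta$ enters through the number of iterations, $16\ln(nm/\delta)/\varepsilon^2$, and is then absorbed into the $\widetilde O$-notation. That analysis, like plain repetition, multiplies the whole cost by at least $k=\ln(1/\delta)$. We ask what lies between the two theorems of [GK95]. *How much does it cost to make $\delta$ tiny, and can a quantum computer reach $\delta=0$ while staying sublinear?*

In Section 2 we give a classical algorithm in which $k$ enters additively, with $\widetilde O((n+m+k)/\varepsilon^2)$ queries. In Section 3 we give a quantum algorithm with
$$\widetilde O\left(\frac{\sqrt{(n+m)\min\{k,n+m\}}}{\varepsilon^3}+\frac k\varepsilon\right)$$
queries. Section 4 contains the lower bounds, which hold even for approximating the value. For square games and fixed $\varepsilon\le1/6$ we get the following complexities, tight up to logarithmic factors.

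| $k=\ln(1/\delta)$ | classical | quantum |
|---|---|---|
| $k\le n$ | $n$ | $\sqrt{nk}$ |
| $n\le k\le n^2$ | $k$ | $k$ |
| $k\ge n^2$, including $\delta=0$ | $n^2$ | $n^2$ |

For $n/\varepsilon^2\le k\le\varepsilon^2n^2$ the bounds are tight in $\varepsilon$ as well. In that range, the least failure probability attainable with $Q$ queries is $\exp(-\widetilde\Theta(\varepsilon^2Q))$ classically and $\exp(-\widetilde\Theta(\varepsilon Q))$ quantumly. Section 5 transfers the algorithms to linear programs.

We do not determine the quantum dependence on $\varepsilon$ outside this range. In particular, for constant $\delta$ our bound is that of [vAG19], and the later algorithms are faster.

We know of no earlier work on this trade-off for matrix games. The closest quantum result is the bound $\Theta(\sqrt{Nk})$ for small-error search by Buhrman, Cleve, de Wolf and Zalka [BCWZ99]. The closest classical result is by Grossman and Moshkovitz [GM16]. They reach exponentially small error without slowdown for problems such as dense Max-Cut, by finding a biased coin among many. Our tournaments solve a similar selection problem, and their halving schedule is familiar from bandit algorithms [EMM06, KKS13].

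**Notation.** Throughout, $n,m\ge2$, $0<\varepsilon\le1$, $\delta\le1/8$ and $k=\ln(1/\delta)$. The Gibbs distribution $G(u)$ is the probability vector proportional to $(e^{u_i})_i$. The notation $\widetilde O$ hides polylogarithmic factors in $nmk/\varepsilon$. It does not hide powers of $k$.

**Computational model.** A query returns one entry of $A$, and quantum queries may be made in superposition. We count queries in the worst case, over both inputs and random outcomes. An algorithm must fail with probability at most $\delta$ on every input. Other operations are exact and free. We make no claim about quantum gate complexity.

## 2 Classical algorithm

We keep the updates of [GK95], in the non-symmetric form of [vAG19], and change only how the next row and column are chosen. Put
$$\eta=\varepsilon/4,\qquad T=\lceil16\ln(nm)/\varepsilon^2\rceil,\qquad\Lambda=\varepsilon k .$$
Note that $T$ does not depend on $\delta$.

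> **Algorithm 1.** Start with $x=0\in\mathbb R^n$ and $y=0\in\mathbb R^m$. Repeat $T$ times:
> 1. Let $p=G(Ay)$ and $q=G(-A^Tx)$.
> 2. Select a row $i$ and a column $j$.
> 3. Add $\eta$ to $x_i$ and to $y_j$.
>
> Output $(x,y)/(\eta T)$.

The *loss* of the selected row is $p^TAq-(Aq)_i$, and that of the selected column is $(A^Tp)_j-p^TAq$. We call a selection *safe* if, conditioned on everything that happened before it,
$$\mathbb E\,e^{\Lambda\cdot\mathrm{loss}}\le e^{\Lambda\varepsilon/8}.$$
The original choice $i\sim p$ has loss zero on average, but it can have constant loss with constant probability. Selecting a column for $A$ is the same as selecting a row for $-A^T$, so we describe only row selections.

**Lemma 1.** *If all selections are safe, then Algorithm 1 outputs an $\varepsilon$-equilibrium with probability at least $1-\delta/2$.*

*Proof.* Let $\Phi=\big(\sum_ie^{(Ay)_i}\big)\big(\sum_je^{-(A^Tx)_j}\big)$, which starts at $nm$. By Hoeffding's lemma, an iteration that selects $(i,j)$ multiplies $\Phi$ by
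$$\Big(\sum_{i'}p_{i'}e^{\eta A_{i'j}}\Big)\Big(\sum_{j'}q_{j'}e^{-\eta A_{ij'}}\Big)\le\exp\big(\eta\,[(A^Tp)_j-(Aq)_i]+\eta^2\big).$$
The expression in square brackets is the sum of the two losses. Let $X$ be the sum of all $2T$ losses. At the end $\Phi\ge e^{\eta T\cdot\operatorname{gap}}$, so
$$\operatorname{gap}\le\frac{\ln(nm)}{\eta T}+\eta+\frac XT\le\frac\varepsilon2+\frac XT .$$
Safety gives $\mathbb E e^{\Lambda X}\le e^{\Lambda\varepsilon T/4}$. By Markov's inequality,
$$\Pr[X>\varepsilon T/2]\le e^{-\Lambda\varepsilon T/4}\le e^{-4k\ln(nm)}\le\delta/2.\qquad\square$$

A safe row need not be a best response. It only has to be about as good as the average row under $p$, and a tournament can maintain this.

Fix a vector $v\in[-1,1]^n$ of row values. A *match* between rows $i$ and $i'$ is a randomized procedure that declares one of them the winner. Its *regret* is $(v_i+v_{i'})/2-v_{\rm winner}$. Write $d=(v_i-v_{i'})/2$, and for $d\neq0$ let $\pi$ be the probability that the worse row wins. For $\lambda\ge0$,
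$$\mathbb Ee^{\lambda\cdot\rm regret}=\pi e^{\lambda|d|}+(1-\pi)e^{-\lambda|d|}.$$
This is increasing in $\pi$, and substitution shows that
$$\pi\le\tfrac12e^{-\lambda|d|}\quad\Longrightarrow\quad\mathbb Ee^{\lambda\cdot\rm regret}\le1-\tfrac12\big(1-e^{-\lambda|d|}\big)^2\le1.\tag{1}$$

A *tournament* starts from a list of $L=2^h$ rows. In each of $h$ stages it pairs up neighbours, plays the matches independently, and keeps the winners.

**Lemma 2.** *Let $\bar v$ be the average value of the initial list. Suppose that in a stage with $M$ matches, each match satisfies $\mathbb Ee^{(\Lambda/M)\cdot\rm regret}\le e^{\kappa/M}$. Then the champion $i$ satisfies $\mathbb Ee^{\Lambda(\bar v-v_i)}\le e^{h\kappa}$.*

*Proof.* In one stage the average value of the list drops by the average of the $M$ regrets. By independence, $\mathbb E e^{\Lambda\cdot\rm drop}\le e^\kappa$ conditioned on the earlier stages. The $h$ drops sum to $\bar v-v_i$. $\square$

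**Lemma 3.** *Let $v=Aq$ and let $s$ be odd. With $s$ samples from $q$ and $2s$ queries, one can play a match such that $\mathbb Ee^{\lambda\cdot\rm regret}\le e^{4\lambda^2/s}$ for all $\lambda\ge0$.*

*Proof.* For each sample $j$, toss a $\pm1$ coin with mean $(A_{ij}-A_{i'j})/2$. These coins are independent with overall mean $d$, and their majority decides the match. Then $\pi\le1/2$, and $\pi\le e^{-sd^2/2}$ by Hoeffding's inequality.

- If $|d|\le4\lambda/s$, use that the regret is at most $|d|$.
- If $|d|\le2/\sqrt s$, then $\pi\le1/2$ gives the bound $\cosh(\lambda d)\le e^{2\lambda^2/s}$.
- Otherwise $sd^2/2\ge\lambda|d|+1$, and (1) applies. $\square$

For later use, we allow the samples to come from slightly wrong distributions.

**Lemma 4.** *Let $p',q'$ be distributions within $\ell_1$-distance $\varepsilon/48$ of $p,q$. A safe selection can be made with $O(k\log^2k)$ independent samples from $p'$ and $q'$, and as many queries.*

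*Proof.* Let $v=Aq'$, and choose $L=2^h=O(k\log k)$ with $L\ge16(4h+1)k$. Draw the initial list from $p'$. By Hoeffding's lemma, $\mathbb Ee^{\Lambda(p'^Tv-\bar v)}\le e^{\Lambda^2/(2L)}$.

In a stage with $M$ matches, use Lemma 3 with $s=2L/M-1\ge L/M$. Each stage costs $O(L)$, and Lemma 2 applies with $\kappa=4\Lambda^2/L$. Hence
$$\mathbb Ee^{\Lambda(p'^TAq'-(Aq')_i)}\le e^{(4h+1)\Lambda^2/L}\le e^{\Lambda\varepsilon/16}.$$
Replacing $p',q'$ by $p,q$ changes the loss by at most $\|p-p'\|_1+2\|q-q'\|_1\le\varepsilon/16$. $\square$

**Theorem 5.** *A classical algorithm finds an $\varepsilon$-equilibrium with probability at least $1-\delta$ using $O\big((n+m+k\log^2k)\ln(nm)/\varepsilon^2\big)$ queries.*

*Proof.* Maintain $Ay$ and $A^Tx$ by reading the selected row and column in each iteration. Then $p$ and $q$ are known, and Lemmas 1 and 4 apply. $\square$

Taking $\delta<1/|\mathcal F|$ and fixing the coins gives a consequence for deterministic algorithms. For every finite family $\mathcal F$ of games, some deterministic algorithm solves all of $\mathcal F$ with $\widetilde O((n+m+\ln|\mathcal F|)/\varepsilon^2)$ queries.

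## 3 Quantum implementation of the algorithm

Theorem 5 pays for two things: maintaining the Gibbs distributions and playing the matches. For $k\le n+m$ the first dominates, and we reduce it with a Gibbs sampler whose failure probability is exponentially small. For larger $k$ the second dominates, and we reduce it with amplitude estimation.

### 3.1 Technical lemmas

Let $\beta=\eta T=O(\ln(nm)/\varepsilon)$, which bounds $\|x\|_1$ and $\|y\|_1$ throughout. We use four known tools.

**(A) Amplitude estimation** [BHMT02]. The mean of a queried $[-1,1]$-valued function under a known distribution can be estimated to within $\theta$, with failure probability $\xi\le1/2$, using $O(\theta^{-1}\ln(1/\xi))$ queries.

**(B) Amplitude amplification** [BBHT98, BHMT02]. Suppose a unitary procedure accepts with probability at least $a$. With $O(1/\sqrt a)$ uses of it and its inverse, we can accept with probability at least $1/4$. The output distribution conditioned on acceptance is unchanged.

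**(C) Exact search** [BHMT02]. For given $t\geq1$, there is an algorithm with $O(\sqrt{n/t})$ queries that finds a marked item with certainty whenever exactly $t$ of the $n$ items are marked.

**(D) Exponentiation** [GSLW19; vAG19, Theorem 6, Lemma 7 and the proof of Lemma 8]. Let $u=Ay$ for a known $y\ge0$ with $\|y\|_1\le\beta$, and let $|\theta|\le2\beta$ and $\xi\le1/2$. With $O(\beta\ln(1/\xi))$ queries we can apply a unitary, controlled on an index $i$, that accepts with an amplitude $\alpha_i$ such that
$$\big|\alpha_i-\tfrac14e^{(u_i-\theta)/2}\big|\le\xi\qquad\text{whenever }u_i\le\theta.$$

We also use the following case of the Chernoff bound. If each of $16Z$ trials succeeds with conditional probability at least $1/4$, then fewer than $Z$ succeed with probability at most $e^{-Z}$.

The next lemma follows the method of [BCWZ99].

**Lemma 6.** *Let $1\le K\le n$. With $O(\sqrt{nK})$ membership queries to a set $S\subseteq[n]$, we can find $F\subseteq S$ such that, except with probability $e^{-K}$, either $F=S$ or $|F|\ge K$.*

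*Proof.* Start with $F=\emptyset$. Each search below looks for an element of $S\setminus F$, and its result is checked before being added to $F$.

First run (C) with $t=\min\{2K,n\},\dots,2,1$. If $|S|\le2K$, then by induction $|S\setminus F|\le t$ holds before the run with parameter $t$. So we end with $F=S$.

Then make $16K$ searches using (B) with $a=K/n$. If $|S|>2K$, each succeeds with probability at least $1/4$ as long as $|F|<K$, and the Chernoff bound applies. Both parts cost $O(\sqrt{nK})$ queries. $\square$

### 3.2 Moderately small failure probability

We sample by rejection after locating the largest weights. This idea is due to Hamoudi [Ham22] and was applied to games in [GJLW23]. Reusing such information over several iterations is from [BGJ+23]. Here we also need failure probability $e^{-K}$, which we obtain by evaluating the exponents exactly while locating the large weights.

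Let $K\le n$. A *hint* for $u=Ay$ is a pair $(H,\theta)$ with $|H|<K$ and $|\theta|\le2\beta$ such that

- $u_i\le\theta$ for all $i\notin H$, and
- $u_i\ge\theta-3$ for at least $K$ indices $i$.

**Lemma 7.** *With $\widetilde O(T\sqrt{nK})$ queries and failure probability $O(\log\beta)e^{-K}$, we can find a hint that remains valid for $\lfloor1/\eta\rfloor$ iterations.*

*Proof.* Since $y$ has at most $T$ non-zero entries, membership in $S_\tau=\{i:u_i\ge\tau\}$ can be decided exactly with $O(T)$ queries.

Perform binary search over the integers $\tau$ from $-\lceil\beta\rceil$ to $\lceil\beta\rceil+1$. We maintain a lower endpoint with $|S_\tau|\ge K$, and an upper endpoint at which $S_\tau$ is known and has fewer than $K$ elements. At the midpoint apply Lemma 6. Move the lower endpoint there if $|F|\ge K$, and the upper endpoint otherwise.

Unless a call fails, we end with $\tau$ such that $|S_\tau|\ge K$ and $H=S_{\tau+1}$ is known, with $|H|<K$. Put $\theta=\tau+2$. During $\lfloor1/\eta\rfloor$ iterations each $u_i$ changes by at most $1$, so $(H,\theta)$ remains a hint. $\square$

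**Lemma 8.** *Suppose we know a hint and the values $u_i$ for $i\in H$. Then there is a distribution $p'$ with $\|p'-G(u)\|_1\le\varepsilon/48$, and a procedure with $\widetilde O(\beta\sqrt{n/K})$ queries that accepts with probability at least $1/4$. Conditioned on acceptance, it outputs a sample from $p'$.*

*Proof.* Let $w_i=e^{u_i}$ for $i\in H$ and $w_i=e^\theta$ otherwise. Put $W=\sum_iw_i$ and $U=\sum_ie^{u_i}$. The hint gives $U\ge Ke^{\theta-3}$, so
$$W\le U+ne^\theta\le22\,(n/K)\,U.$$

Prepare $\sum_i\sqrt{w_i/W}\,|i\rangle$. Accept $i\in H$ with amplitude $1/4$, and accept $i\notin H$ using (D). If (D) were exact, we would accept and output $i$ with probability $e^{u_i}/(16W)$. These probabilities are proportional to $G(u)$ and sum to at least $K/(352n)$.

The actual vector of probabilities differs from this one by at most $\xi(\xi+1/2)\le\xi$ in $\ell_1$-norm. Its normalization $p'$ is therefore within $704n\xi$ of $G(u)$. Take $\xi=\varepsilon/(48\cdot704n)$. The acceptance probability is then at least $K/(704n)$, and we apply (B). $\square$

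**Theorem 9.** *For $k\le n+m$, a quantum algorithm finds an $\varepsilon$-equilibrium with probability at least $1-\delta$ using $\widetilde O(\sqrt{(n+m)k}/\varepsilon^3)$ queries.*

*Proof.* Let $K=\lceil k+C\ln T\rceil$ for a sufficiently large constant $C$. We make the selections with Lemma 4 and explain how to supply its samples from $p'$. The samples from $q'$ are obtained in the same way.

If $n<K$, maintain $Ay$ explicitly, using fewer than $K$ queries per iteration. Otherwise compute a new hint every $\lfloor1/\eta\rfloor$ iterations. Read the values $u_i$ for $i\in H$ with $TK\le T\sqrt{nK}$ queries, and update them with $K$ queries per iteration. A selection needs at most $Z$ samples, where we may take $K\le Z=\widetilde O(K)$. To obtain them, run the procedure of Lemma 8 exactly $16Z$ times.

Compare this with an idealized execution, in which every incorrect hint is replaced by a correct one and sampling continues until there are $Z$ acceptances. In that execution every selection is safe, so it fails with probability at most $\delta/2$ by Lemma 1. The two executions can be coupled so that they differ with probability $O(T\log\beta)e^{-K}\le\delta/2$.

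The $O(\beta)$ hints cost $\widetilde O(\beta T\sqrt{(n+m)K})$ queries in total, and so does the sampling. The matches and updates cost $\widetilde O(TK)$. Since $K=\widetilde O(k)$ and $k\le n+m$, the bound follows. $\square$

### 3.3 Very small failure probability

Now we maintain $p$ and $q$ explicitly. A match must be reliable at every scale of $|d|$, so we estimate $d$ at all scales and demand the highest confidence from the coarsest estimates.

**Lemma 10.** *Let $q$ be known, let $v=Aq$, and let $\lambda\geq0$ and $0<\theta\le1$. With $O((\lambda+1/\theta)\log(4/\theta))$ quantum queries, one can play a match such that $\mathbb Ee^{\lambda\cdot\rm regret}\le e^{\lambda\theta}$.*

*Proof.* Let $S=\lceil\log_2(2/\theta)\rceil$. For $s=1,\dots,S$, use (A) to get an estimate $d_s$ of $d$ to within $2^{-s}$, with failure probability
$$\xi_s=\frac1{2S}\exp(-4\lambda2^{-s}).$$
This costs $\sum_sO(2^s\ln(2S)+\lambda)$ queries. The sign of the first estimate with $|d_s|>2^{-s}$ decides the match. If there is no such estimate, decide arbitrarily.

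If $|d|\le\theta$, the regret is at most $\theta$. Otherwise let $s^*\le S$ be the least $s$ with $|d|>2^{1-s}$. Then $|d|\le4\cdot2^{-s^*}$.

Suppose that $d_1,\dots,d_{s^*}$ are all accurate. Then $|d_{s^*}|>2^{-s^*}$, so one of these estimates decides the match. Any accurate estimate with $|d_s|>2^{-s}$ has the sign of $d$, so the better row wins. Hence $\pi\le\sum_{s\le s^*}\xi_s\le\frac12e^{-\lambda|d|}$, and (1) applies. $\square$

**Theorem 11.** *A quantum algorithm finds an $\varepsilon$-equilibrium with probability at least $1-\delta$ using $\widetilde O((n+m)/\varepsilon^3+k/\varepsilon)$ queries.*

*Proof.* Maintain $p$ and $q$ with $n+m$ queries per iteration. To select a row, let $L=2^h$ be the least power of two with $L\ge16n/\varepsilon$. Round $p$ to a distribution $\hat p$ whose entries are multiples of $1/L$, with $|\hat p_i-p_i|\le1/L$. The initial list contains $L\hat p_i$ copies of each row $i$, sorted by $i$. Its average value is at least $p^TAq-\varepsilon/16$.

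In a stage with $M$ matches, use Lemma 10 with $\lambda=\Lambda/M$ and $\theta=\varepsilon/(16h)$. Lemma 2 applies with $\kappa=\Lambda\theta$, so the selection is safe.

A match between two copies of the same row needs no queries. The list stays sorted, so at most $\min\{n,M\}$ matches in a stage involve distinct rows. A stage therefore costs $\widetilde O(\Lambda+n/\varepsilon)$ queries. The total is $\widetilde O\big(T(\varepsilon k+(n+m)/\varepsilon)\big)$, and Lemma 1 gives correctness. $\square$

Theorems 9 and 11 give the quantum bound of the introduction. All three algorithms also approximate the value. It suffices to estimate $x^TAy$ for the output pair, which takes $O(k/\varepsilon^2)$ classical or $O(k/\varepsilon)$ quantum queries.

## 4 Lower bounds

In this section an algorithm *solves* a game if it outputs either an $\varepsilon$-optimal strategy for Alice or the value to within $\varepsilon$. The *gap problem* is to decide whether a given matrix has value at least $3\varepsilon$ or at most $-3\varepsilon$.

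**Lemma 12.** *An algorithm that solves $n\times m$ games decides the gap problem for $a\times b$ matrices, for all $a<n$ and $b\le m$, with the same number of queries and the same failure probability.*

*Proof.* Let the given matrix have value $v$. Pad it by repeating a column and adding zero rows. The new value is $\max\{v,0\}$, so an estimate of it decides the problem.

A strategy with weight $x_0$ on the zero rows guarantees at most $(1-x_0)v$. If it is $\varepsilon$-optimal, then $x_0\le1/3$ when $v\ge3\varepsilon$, and $x_0\ge2/3$ when $v\le-3\varepsilon$. $\square$

### 4.1 Quantum algorithms

We first show that a function which detects a full row very reliably has a large coefficient of high degree. Let $r=\lceil b/4\rceil-1$. Call $W\in\{0,1\}^{a\times b}$ *full* if some row consists of ones, and *thin* if every row has at most $r$ ones. For a function $F$ of Boolean variables, let $c_S(F)$ be the coefficient of the monomial indexed by $S$ in its multilinear expansion.

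**Lemma 13.** *Let $N=ab$ and $\delta\le8^{-N}$. Suppose that $|F-1|\le\delta$ on thin matrices and $|F|\le\delta$ on full matrices. Then $|c_S(F)|\ge256^{-|S|}$ for some $S$ with $|S|\ge N/4$.*

*Proof.* For functions $f$ on $\{0,1\}^b$, define
$$E(f)=\sum_{|S|\le r}c_S(f),\qquad\Gamma(f)=f(1,\dots,1)-E(f)=\sum_{|S|>r}c_S(f).$$
By Möbius inversion, $E$ is a signed measure on the strings of weight at most $r$. It has total mass $1$ and $\ell_1$-norm at most $3^b$.

Hence $\Gamma^{\otimes a}$ has $\ell_1$-norm at most $4^N$ and is supported on full and thin matrices. Its restriction to thin matrices is $(-E)^{\otimes a}$, which has total mass $(-1)^a$. It follows that
$$|\Gamma^{\otimes a}(F)|\ge1-4^N\delta\ge1/2.$$

On the other hand, $\Gamma^{\otimes a}(F)$ is the sum of $c_S(F)$ over the sets $S$ that have more than $r$ elements in every row. There are at most $2^N$ such sets, and each has size at least $N/4$. One of them satisfies $|c_S(F)|\ge2^{-N-1}\ge4^{-N}\ge256^{-|S|}$. $\square$

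To bring in $\varepsilon$, we hide each entry of $W$ in a majority. For odd $g$, let $\sigma_1$ and $\sigma_0$ be the uniform distributions on the strings in $\{\pm1\}^g$ with sum $+1$ and sum $-1$, respectively.

We use the following case of a theorem of Nayak and Wu [NW99]. Fix $\zeta>0$. If a polynomial takes values in $[0,1]$ on the cube, is at least $1/2+\zeta$ on the support of $\sigma_1$, and is at most $1/2-\zeta$ on the support of $\sigma_0$, then it has degree $\Omega(g)$.

**Lemma 14.** *There is an integer $D=\Omega(g)$, $D\ge1$, and a decomposition $\sigma_1-\sigma_0=\psi+\rho$ into signed measures such that $\psi$ annihilates all polynomials of degree less than $D$, and $\|\rho\|_1\le2^{-22}$.*

*Proof.* Suppose that $|f|\le1$ on the cube and $(\sigma_1-\sigma_0)(f)>2^{-22}$. Symmetrize $f$, and let $\mu$ be the midpoint of its values on the two supports. The theorem above applies to $1/2+(f-\mu)/4$ with $\zeta=2^{-25}$. So $\deg f\ge D$ for some $D=\Omega(g)$, and we may take $D\ge1$.

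Thus the functional $\sigma_1-\sigma_0$ has norm at most $2^{-22}$ on the polynomials of degree less than $D$, with respect to the supremum norm. Let $\rho$ be a Hahn–Banach extension of this restriction, and put $\psi=\sigma_1-\sigma_0-\rho$. $\square$

Expanding tensor powers of such a decomposition is in the spirit of Sherstov's XOR lemmas [She12].

**Theorem 15.** *Let $\varepsilon\le1/6$. A quantum algorithm that solves $n\times m$ games with failure probability at most $\delta$ makes*
$$\Omega\big(\min\{nm,\ \sqrt{(n+m)k}+k\}\big)$$
*queries. In particular, it makes $\Omega(nm)$ queries if $\delta=0$. If $n,m\ge1/\varepsilon$, it also makes $\Omega(\min\{k/\varepsilon,\ \varepsilon nm\})$ queries.*

*Proof.* Let $Q$ be the number of queries, and fix an odd $g\le\min\{1/(6\varepsilon),n-1,m\}$. We show that
$$Q=\Omega(\min\{gk,\ nm/g\}).\tag{2}$$
Choose integers $1\le a\le(n-1)/g$ and $1\le b\le m/g$ such that $N=ab$ is at most $k/\ln8$ and $N=\Omega(\min\{k,nm/g^2\})$.

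Consider $ag\times bg$ matrices made of $g\times g$ circulant blocks, where block $(I,J)$ is generated by a string $z_{IJ}\in\{\pm1\}^g$. Every row and every column of this block has the same mean as $z_{IJ}$. Given $W\in\{0,1\}^{a\times b}$, draw the strings $z_{IJ}\sim\sigma_{W_{IJ}}$ independently.

- If $W$ is full, Alice mixes uniformly over the corresponding row of blocks and gets $1/g\ge3\varepsilon$.
- If $W$ is thin, Bob mixes uniformly over all columns and pays at most $(2r/b-1)/g\le-3\varepsilon$.

Let $P(z)\in[0,1]$ be the probability that the algorithm from Lemma 12 reports a negative value. This is a polynomial of degree at most $2Q$ [BBC+01]. The function $F(W)=\mathbb E\,P(z)$ satisfies the hypotheses of Lemma 13. Let $S$ be the set given by that lemma.

Since $\sigma_{W_{IJ}}=\sigma_0+W_{IJ}(\psi+\rho)$, we have
$$c_S(F)=\big((\psi+\rho)^{\otimes S}\otimes\sigma_0^{\otimes S^c}\big)(P).$$
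Suppose that $2Q<D|S|/2$, and expand this product. A term with at least $|S|/2$ factors $\psi$ annihilates $P$. Every other term has more than $|S|/2$ factors $\rho$. Since $\|\psi\|_1\le3$,
$$|c_S(F)|\le2^{|S|}\,(3\cdot2^{-22})^{|S|/2}<256^{-|S|},$$
which is a contradiction. Therefore $Q\ge DN/16$, which proves (2).

The largest admissible $g$ gives the last claim of the theorem, and $g=1$ gives $\Omega(\min\{k,nm\})$.

Finally, the gap problem for a single $\pm1$ column is the OR of $n-1$ bits, and for a single row it is the AND of $m$ bits. Computing either function on $\ell$ bits with error $e^{-k}$ takes $\Omega(\sqrt{\ell\min\{k,\ell\}})$ quantum queries [BCWZ99]. Together with the case $g=1$, this proves the first claim. $\square$

### 4.2 Classical algorithms

Classically, OR and AND require $\Omega(n+m)$ queries. With Theorem 15, this gives $\Omega(\min\{nm,n+m+k\})$ for $\varepsilon\le1/6$. The next theorem supplies the dependence on $\varepsilon$.

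**Theorem 16.** *Let $\varepsilon\le1/12$ and $a_0=\lceil\varepsilon^{-2}\ln(nm)\rceil$. Suppose that $n,m>a_0$ and $k>600\varepsilon^2a_0^2$. A classical algorithm that solves $n\times m$ games with failure probability at most $\delta$ makes $\Omega(\min\{nm,k/\varepsilon^2\})$ queries.*

*Proof.* Choose $a_0\le a<n$ and $a_0\le b\le m$ such that $600\varepsilon^2ab<k$ and $ab=\Omega(\min\{nm,k/\varepsilon^2\})$. Consider a deterministic algorithm for the gap problem on $\{\pm1\}^{a\times b}$ that makes at most $ab/16$ queries, all distinct. Let $\mathcal E$ be the set of matrices that satisfy the promise and are answered wrongly. Let $\mathcal U$ be the uniform distribution. We show that $\mathcal U(\mathcal E)>\delta$. Averaging over the coins of a randomized algorithm and applying Lemma 12 then proves the theorem.

Put $\mu=12\varepsilon$. Answer each query with a fresh random sign. Its mean is $+\mu$ if the query is among the first $b/4$ made in its row, and $-\mu$ otherwise. When the algorithm stops, fill in the remaining entries with fresh signs of mean $+\mu$ to obtain a distribution $\mathcal D_+$, or of mean $-\mu$ to obtain $\mathcal D_-$.

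At most $a/4$ rows receive more than $b/4$ queries. So under $\mathcal D_+$, the conditional means in each column sum to at least $\mu a/2$. By the Azuma–Hoeffding inequality, a given column has average below $\mu/4=3\varepsilon$ with probability at most $e^{-a\mu^2/32}\le(nm)^{-4}$. The value is therefore at least $3\varepsilon$ with probability at least $7/8$.

Under $\mathcal D_-$, the conditional means in each row sum to at most $-\mu b/2$. In the same way, the value is at most $-3\varepsilon$ with probability at least $7/8$.

The algorithm's answer has the same distribution in both cases. Hence $\mathcal D(\mathcal E)\ge1/4$ for some $\mathcal D\in\{\mathcal D_+,\mathcal D_-\}$. The chain rule gives $\mathrm{KL}(\mathcal D\|\mathcal U)\le\mu^2ab$, and data processing gives
$$\tfrac14\ln\frac1{\mathcal U(\mathcal E)}\le\mu^2ab+\ln2.$$
Thus $\mathcal U(\mathcal E)\ge e^{-600\varepsilon^2ab}>\delta$. $\square$

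Theorems 5, 9 and 15, the bound at the start of this subsection, Theorem 11 and the option of reading the whole matrix give the table in the introduction. For sufficiently large square games with $\varepsilon\le1/12$ and $n/\varepsilon^2\le k\le\varepsilon^2n^2$, Theorems 5 and 16 give $\widetilde\Theta(k/\varepsilon^2)$, and Theorems 11 and 15 give $\widetilde\Theta(k/\varepsilon)$.

## 5 Application to LP-solving

Consider the linear program $\mathrm{OPT}=\max\{b^Ty:Ay\le c,\ y\ge0\}$, with all entries in $[-1,1]$. As in [vAG19], assume that there are optimal primal and dual solutions $y^*,x^*$ with $\|y^*\|_1\le R$ and $\|x^*\|_1\le r$, for known $R$ and $r$. Put $\gamma=(R+1)(r+2)/\varepsilon$.

**Theorem 17.** *With probability at least $1-\delta$, one can find $y\ge0$ with $b^Ty\ge\mathrm{OPT}-\varepsilon$ and $(Ay-c)_i\le\varepsilon$ for all $i$, using either*

- *$\widetilde O((n+m+k)\gamma^2)$ classical queries, or*
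- *$\widetilde O\big(\sqrt{(n+m)\min\{k,n+m\}}\,\gamma^3+k\gamma\big)$ quantum queries.*

*Proof.* Restrict the Lagrangian $b^Ty+x^T(c-Ay)$ to the simplices $\{y\ge0:\|y\|_1\le R\}$ and $\{x\ge0:\|x\|_1\le r+1\}$. They contain the saddle point $(x^*,y^*)$, so their vertices define a matrix game of value $\mathrm{OPT}$. Each payoff takes $O(1)$ queries to evaluate and has absolute value at most $(R+1)(r+2)$.

Solve the normalized game to accuracy $1/\gamma$, and let $y$ be the maximizer's strategy. With $\nu=\max\{0,\max_i(Ay-c)_i\}$, we obtain
$$b^Ty-(r+1)\nu\ge\mathrm{OPT}-\varepsilon.$$
Dual feasibility gives $b^Ty\le x^{*T}Ay\le\mathrm{OPT}+r\nu$. Hence $\nu\le\varepsilon$ and $b^Ty\ge\mathrm{OPT}-\varepsilon$. The query bounds follow from Theorems 5, 9 and 11. $\square$
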